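\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\allowdisplaybreaks
\title{Minimax limits of IV estimation of the causal hazard ratio\\ in small strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary instrument identifies the hazard ratio in a conditional structural Cox model if it does not interact additively with unmeasured confounders in the treatment model. We determine how accurately this ratio can be estimated when the conditioning variable defines many strata, such as families or matched sets, whose nuisance parameters are unrelated to one another. Under positivity conditions, bounded hazards, and an effect of the instrument on treatment that has the same sign in all strata, we find the minimax risk up to constants for arbitrary stratum sizes and arbitrarily weak instruments. With unknown instrument propensities and fixed instrument strength, strata of four subjects allow the root-$n$ rate, whereas pairs and triples allow only $n^{-1/3}$. Fully matched designs have the cube-root rate in the number of sets, however large the sets are. For a random sample with a covariate that has $J$ levels, the rate changes form at $J=n$ and at $J=n^{8/7}$. Closed-form estimators attain all of these rates. If the times of early failures are not recorded, then pairs, triples and full matchings fail to identify the hazard ratio.
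\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Cox model; Incidental parameters; Instrumental variable; Matching; Minimax lower bound; Non-collapsibility}

\section{Introduction}

Stratification is a standard way to adjust a Cox model for shared background factors. Each stratum receives its own baseline hazard, and the strata may be very small. If treatment is unconfounded within strata, pairs are enough to estimate the hazard ratio at the root-$n$ rate \citep{holt1974}.

Small strata are also common in instrumental variable (IV) studies. An instrument may be credible only within matched sets \citep{baiocchi2010,kang2016}, or only among siblings \citep{brumpton2020}. For a constant additive effect, pairs are again enough for the root-$n$ rate. \citet[Proposition 3]{wang2023} showed that a binary instrument identifies the hazard ratio in a conditional structural Cox model, under the no-interaction assumption of \citet{wang2018}. One might therefore expect pairs to suffice for this parameter too. Their formula, however, involves the instrument propensity and the risk sets given the covariates, and these cannot be estimated consistently within a small stratum.

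In this paper, we show that pairs do not suffice, and we determine what can be achieved instead. Suppose that hazards are bounded, that positivity holds, and that the instrument moves treatment in the same direction in all strata. We prove that the minimax error is of order
\[
\min\{1,\ \I_1^{-1/3},\ \I_2^{-1/2}\},
\]
where $\I_1$ and $\I_2$ are explicit functions of the stratum sizes and the instrument strength. With unknown propensities, only strata of at least four subjects contribute to $\I_2$. In a matched study, only sets with two subjects at each instrument level contribute. Without such strata, a rate-optimal procedure is to discard almost all of the follow-up and apply a rare-event approximation to what remains. The lower bound needs only a binary confounder and censoring at the end of the study. We also give the rate for random samples with a many-valued covariate, and examples in which two different hazard ratios produce exactly the same data distribution.

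Existing IV theory for the Cox model mainly establishes identification and asymptotic normality when nuisance functions can be estimated. This includes the multiply robust estimator of \citet{baer2023}, the extension to time-varying treatments by \citet{cui2023}, and the methods of \citet{kianian2021} and \citet{tedesco2023}, which use other identifying assumptions. We know of no earlier lower bound for the stratified problem. The closest work concerns linear models. Building on \citet{chao2023}, \citet{boot2024} use two subjects at each instrument level per stratum as a sufficient condition for a jackknife estimator that lets the first stage change sign. \citet{mikusheva2022} find the threshold for consistency with many weak instruments, of which $\I_2\to\infty$ is the analogue here. In a linear model the requirement of four subjects disappears once the first stage has a common sign. We show that for the hazard ratio it remains, and that it applies to every estimator.

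Several of our tools have precedents. Identification from failures near time zero, and the slow rates that come with it, are familiar from mixed proportional hazards models \citep{hahn1994,ishwaran1996}; \citet{abbring2005} use short durations with an instrument. The value of a known propensity in sparse strata was emphasized by \citet{robins1997}. Our lower bounds compare mixtures with matched moments, in the tradition of \citet{robins2009}, \citet{wu2016} and \citet{zeng2024}. The main new step is a construction in which unmeasured confounding conceals, from any three subjects, the variation of the baseline hazard between strata.

\section{Background}

\subsection{Framework and notation}

Let $X\in\{1,\ldots,J\}$ label the strata. Each subject has a binary instrument $Z$, a binary treatment $D$, an unmeasured confounder $U$, and potential failure and censoring times $T(d)$ and $C(d)$. We call a subject with $Z=1$ encouraged. Follow-up ends at time 1, so $C(d)\le1$. Put $Y(d)=\min\{T(d),C(d)\}$ and $\Delta(d)=I\{T(d)\le C(d)\}$. We observe $X$, $Z$, $D$, $Y=Y(D)$ and $\Delta=\Delta(D)$. The conditional structural Cox model states that the hazard of $T(d)$ given $X=j$ is
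\begin{equation}\label{eq:cox}
\lambda_j(t)e^{\psi d},\qquad 0\le t\le1.
\end{equation}
The target is $\psi$. Write $e_j=P(Z=1\mid X=j)$ for the instrument propensity. Our first four assumptions are taken from \citet[Proposition 3]{wang2023}.

\begin{assumption}[Independence]\label{a:ind}
$Z\ind U\mid X$.
\end{assumption}
\begin{assumption}[Latent ignorability]\label{a:u}
$(T(d),C(d))\ind(D,Z)\mid(X,U)$ for $d=0,1$.
\end{assumption}
\begin{assumption}[Ignorable censoring]\label{a:c}
$C(d)\ind T(d)\mid X$ for $d=0,1$.
\end{assumption}
\begin{assumption}[No interaction]\label{a:ni}
$E[D\mid Z=1,X=j,U]-E[D\mid Z=0,X=j,U]$ equals a number $\delta_j$ that does not depend on $U$.
\end{assumption}

To state uniform results, we fix $B>0$ and $0<\kappa\le1/5$.

\begin{assumption}[Bounds]\label{a:b}
$|\psi|\le B$, and for all $j$, $d$ and $t\in[0,1]$,
\[
\kappa\le e_j\le1-\kappa,\qquad \kappa\le\lambda_j(t)\le1/\kappa,\qquad P\{C(d)\ge t\mid X=j\}\ge\max(\kappa,1-t/\kappa).
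\]
\end{assumption}

Throughout, $0<\delta\le1-\kappa$. Let $\M_+(\delta)$ consist of all laws that satisfy \eqref{eq:cox}, Assumptions \ref{a:ind}--\ref{a:b}, and $\delta_j\ge\delta$ for every $j$. Let $\M_\pm(\delta)$ be the larger model that requires only $|\delta_j|\ge\delta$. Apart from $\psi$, the strata have no parameter in common. The minimax risk over a model $\M$ is
\[
\R(\M)=\inf_{\widehat\psi}\sup_{\M}E|\widehat\psi-\psi|,
\]
where the estimator may depend on $B$, $\kappa$ and $\delta$. Unless stated otherwise, the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $B$ and $\kappa$. A negative power of zero is $+\infty$.

We consider three designs. In each, subjects are independent and the stratum sizes are fixed.
\begin{itemize}
\item \emph{Observational.} Stratum $j$ has $m_j$ subjects drawn from the law given $X=j$, and $e_j$ is unknown.
\item \emph{Matched.} Stratum $j$ has $m_{jz}$ subjects drawn from the law given $X=j$ and $Z=z$, for $z=0,1$.
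\item \emph{Known propensity.} Sampling is as in the observational design, but the $e_j$ are given.
\end{itemize}

\subsection{Instrument contrasts}

Conditioning on $U$ and using Assumptions \ref{a:ind}, \ref{a:u} and \ref{a:ni} gives the identity that underlies the results of \citet{wang2023}. For bounded $g$,
\begin{equation}\label{eq:wald}
\sum_{z=0,1}(2z-1)E[I(D=d)g(Y,\Delta)\mid Z=z,X=j]=(2d-1)\delta_jE[g\{Y(d),\Delta(d)\}\mid X=j].
\end{equation}
A small block of subjects gives an unbiased estimate of the left side, up to a factor $a_j\in[\kappa/2,1]$ that does not depend on $d$ or $g$. The estimate is the sum of $\omega_iI(D_i=d)g(Y_i,\Delta_i)$ over the block, with the weights in Table \ref{tab:blocks}. Let $b_j$ be the number of disjoint blocks that stratum $j$ contains.

\begin{table}[ht]
\centering
\caption{Blocks in the three designs. Here $i'$ is the other member of the block containing $i$.}\label{tab:blocks}
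\smallskip
\begin{tabular}{lllll}
\toprule
Design & Block & $\omega_i$ & $a_j$ & $b_j$\\
\midrule
Observational & any two subjects & $Z_i-Z_{i'}$ & $2e_j(1-e_j)$ & $\lfloor m_j/2\rfloor$\\
Matched & one subject at each level of $Z$ & $2Z_i-1$ & $1$ & $\min(m_{j0},m_{j1})$\\
Known propensity & one subject & $Z_i-e_j$ & $e_j(1-e_j)$ & $m_j$\\
\bottomrule
\end{tabular}
\end{table}

Fix the blocks before seeing the data. Summing over block $k$ of stratum $j$, define
\[
N^d_{jk}(t)=(2d-1)\sum_i\omega_iI(D_i=d,Y_i\le t,\Delta_i=1),\qquad
R^d_{jk}(t)=(2d-1)\sum_i\omega_iI(D_i=d,Y_i\ge t).
\]
With $G_{jd}(t)=P\{Y(d)\ge t\mid X=j\}$, equations \eqref{eq:cox} and \eqref{eq:wald} and Assumption \ref{a:c} give
\begin{equation}\label{eq:means}
E\,R^d_{jk}(t)=a_j\delta_jG_{jd}(t),\qquad E\,dN^d_{jk}(t)=a_j\delta_je^{\psi d}G_{jd}(t)\lambda_j(t)\,dt.
\end{equation}

\section{Minimax estimation of the causal hazard ratio}

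Our results are stated in terms of two effective sample sizes,
\begin{equation}\label{eq:info}
\I_1=\sum_jb_j\delta^2,\qquad \I_2=\sum_{j:\,b_j\ge2}\min\{b_j\delta^2,(b_j\delta^2)^2\}.
\end{equation}
All proofs are in the Supplementary Material.

\subsection{Two closed-form estimators}

In \eqref{eq:means}, the ratio of the expected event counts differs from $e^\psi$ by the factor $G_{j1}(t)/G_{j0}(t)$. There are two ways to remove this factor. The first is to stop at an early time $h$, when it is still close to one:
\[
\exp(\widehat\psi_1)=\frac{\sum_{j,k}N^1_{jk}(h)}{\sum_{j,k}N^0_{jk}(h)},\qquad h=\min(1,\I_1^{-1/3}).
\]
This has the form of the rare-event approximation in \citet[Proposition 5]{wang2023}, which they derive under a different outcome model.

The second is to multiply the events in one block by the opposite risk set in another block of the same stratum:
\[
\exp(\widehat\psi_2)=\frac{\sum_j(1+b_j\delta^2)^{-1}\sum_{k\ne l}\int_0^1R^0_{jl}\,dN^1_{jk}}{\sum_j(1+b_j\delta^2)^{-1}\sum_{k\ne l}\int_0^1R^1_{jl}\,dN^0_{jk}}.
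\]
This is a U-statistic version of their Proposition 3, and it uses only strata with $b_j\ge2$. We truncate both ratios to $[e^{-B},e^B]$, and set a ratio to 1 if its denominator is not positive.

\begin{proposition}\label{prop:upper}
In each of the three designs,
\[
\sup_{\M_+(\delta)}E|\widehat\psi_1-\psi|\lesssim\I_1^{-1/3},\qquad \sup_{\M_\pm(\delta)}E|\widehat\psi_2-\psi|\lesssim\I_2^{-1/2}.
\]
\end{proposition}

\subsection{A matching lower bound}

Both estimators appear wasteful. The first ignores most failures, and the second ignores all strata with one block. Neither uses the third member of a triple or the extra controls in a matched set. Our main result is that the discarded information cannot improve the rate.

\begin{theorem}\label{thm:main}
In each of the three designs, for all $J$, all stratum sizes and all $0<\delta\le1-\kappa$,
\[
\R\{\M_+(\delta)\}\asymp\min\{1,\ \I_1^{-1/3},\ \I_2^{-1/2}\}.
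\]
The lower bound holds even if $U$ is binary and $C(0)=C(1)=1$. It also holds if $\psi$ is confined to any fixed open subinterval of $[-B,B]$, with a constant that depends on the interval.
\end{theorem}

The proof has two main ideas. The first is non-collapsibility. When baseline hazards vary between strata, averaging the survival curves pulls their hazard ratio towards one. A change of size $\epsilon$ in a nonzero $\psi$ can thus be offset by changing the amount of variation. Bounded hazards need time to separate the strata, so the offset fails on an initial interval of length proportional to $\epsilon$. The average curves then differ by order $\epsilon^3$ in squared Hellinger distance. This is the source of the cube root.

The second idea is to hide the variation itself, which would ordinarily appear as dependence between members of a stratum. Suppose that a random fluctuation enters the law given $Z=z$ with coefficient $c_z$. If $c_0=c_1$, it cancels from \eqref{eq:wald} and represents a change in confounding alone. The variation of the baseline hazard is measured by
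\[
(c_1-c_0)^2=c_1^2-2c_0c_1+c_0^2.
\]
Covariances within a triple display at most two of these three products, since a triple cannot contain both an encouraged pair and an unencouraged pair. Triples with different instrument patterns cannot be combined to fill the gap, because they weight the unknown propensities differently. We use this freedom to cancel all second- and third-order terms exactly. The pattern $(0,0,1,1)$ is the smallest one that displays all three products.

\subsection{Extensions}

Theorem \ref{thm:main} has three companions. First, consider $n$ independent and identically distributed copies of $(X,Z,D,Y,\Delta)$, as in \citet{wang2023}. The stratum sizes are now random. When $J$ exceeds $n$, strata of four subjects become rare much sooner than pairs do.

\begin{theorem}\label{thm:iid}
Suppose that we observe a random sample of size $n\ge4$, and that both the propensities and the distribution of $X$ on $\{1,\ldots,J\}$ are unknown. Put $w=\delta^2\min\{n/J,(n/J)^2\}$, and in place of \eqref{eq:info} define $\I_1=Jw$ and $\I_2=J\min(w,w^2)$. Then
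\[
\R\{\M_+(\delta)\}\asymp\min\{1,\ \I_1^{-1/3},\ \I_2^{-1/2}\}.
\]
In particular, with constants that also depend on $\delta$,
\[
\R\{\M_+(\delta)\}\asymp
\begin{cases}
n^{-1/2}, & J\le n,\\
J^{3/2}/n^2, & n\le J\le n^{8/7},\\
(J/n^2)^{1/3}, & n^{8/7}\le J\le n^2,\\
1, & n^2\le J.
\end{cases}
\]
\end{theorem}

Second, the identification result of \citet{wang2023} allows $\delta_j$ to change sign. In that case the cube-root term is lost. For a given design and model, call $\psi$ and $\psi'$ \emph{indistinguishable} if there are two priors on the model, concentrated on these two values and independent across strata, under which the data have the same marginal distribution. This is non-identification in the usual sense when the strata are sampled from an unspecified population.

\begin{theorem}\label{thm:sign}
There is $\delta_0>0$, depending only on $B$, such that the following hold for $\delta\le\delta_0$.
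\begin{itemize}
\item[(i)] In each of the three designs, and in the setting of Theorem \ref{thm:iid}, $\R\{\M_\pm(\delta)\}\asymp\min\{1,\I_2^{-1/2}\}$.
\item[(ii)] In each of the three designs, if $b_j\le1$ for all $j$, then any two values in $[-B,B]$ are indistinguishable in $\M_\pm(\delta)$.
\end{itemize}
\end{theorem}

Third, even with a common sign, strata with one block identify $\psi$ only through the exact times of the earliest failures.

\begin{theorem}\label{thm:coarse}
Fix $0<t_0<1$ and $0<|\psi|<B$. Suppose that values of $Y$ in $[0,t_0]$ are recorded only as lying in that interval. In each of the three designs, if $b_j\le1$ for all $j$, then $\psi$ is indistinguishable in $\M_+(\delta)$ from every sufficiently close $\psi'$ with $|\psi'|>|\psi|$. The required closeness depends only on $\psi$, $t_0$, $B$ and $\kappa$.
\end{theorem}

\begin{remark}
Strata with two blocks are not affected in this way. If the integrals in $\widehat\psi_2$ are restricted to $(t_0,1]$, its bound in Proposition \ref{prop:upper} holds with the same proof and a constant depending on $t_0$.
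\end{remark}

\section{Application to common study designs}

Table \ref{tab:rates} evaluates Theorem \ref{thm:main} for $J$ strata of the same type.

\begin{table}[ht]
\centering
\caption{Order of the minimax risk in $\M_+(\delta)$ with $J$ strata, when $J\delta^2\ge1$.}\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Design & Strata & Risk\\
\midrule
Observational & $m_j=2$ or $3$ & $(J\delta^2)^{-1/3}$\\
Observational & $m_j=4$ & $\min\{(J\delta^2)^{-1/3},(J\delta^4)^{-1/2}\}$\\
Matched & $1{:}k$ or $k{:}1$, any $k\ge1$ & $(J\delta^2)^{-1/3}$\\
Matched & $2{:}2$ & $\min\{(J\delta^2)^{-1/3},(J\delta^4)^{-1/2}\}$\\
Known propensity & $m_j=1$ & $(J\delta^2)^{-1/3}$\\
Known propensity & $m_j=2$ & $\min\{(J\delta^2)^{-1/3},(J\delta^4)^{-1/2}\}$\\
\bottomrule
\end{tabular}
\end{table}

In a full matching, every set has exactly one encouraged subject or exactly one unencouraged subject. Such designs minimize covariate distance within sets \citep{rosenbaum1991} and have been proposed for IV studies \citep{kang2016}. They are precisely the matched designs with $b_j=1$ throughout. They therefore have the cube-root rate, and adding controls to each set does not change it.

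In a sibling study, $X$ is the family and the instrument propensity is determined by the parental genotypes. If these are not observed, the observational design applies and the root-$n$ rate needs four siblings. If they are observed, two siblings suffice. Weak instruments limit the benefit in either case. The term $(J\delta^4)^{-1/2}$ is smaller than $(J\delta^2)^{-1/3}$ only when $J>\delta^{-8}$.

The slow rate is not caused by weak instruments, however. Since $\kappa$ can be any small constant, it applies whenever the guaranteed strength $\delta$ is a fixed number below one.

\section{Discussion}

We have found the best possible accuracy for the conditional causal hazard ratio of \citet{wang2023} when nothing but that ratio links the strata. Small strata are harmless for a Cox model without confounding, and for a linear IV model with a first stage of common sign. Combining the two models doubles the number of subjects needed per stratum for the root-$n$ rate.

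The results have several limits. They concern model \eqref{eq:cox}, not the marginal hazard ratio. If neighbouring strata are known to be similar, as may happen after matching on a few covariates, merging them can avoid the lower bound. We bound the baseline hazards but do not assume that they are smooth in time. Smoothness may improve the exponent $1/3$ by allowing extrapolation to time zero, and we have not derived the resulting rates. Finally, the cube-root bound concerns the size of a nonzero effect. If $\psi=0$ and treatment does not affect censoring, then $G_{j0}=G_{j1}$, and a test of no effect can use the whole follow-up.

\clearpage
\begin{center}\large\bf Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section \ref{s:upper} proves the upper bounds. Sections \ref{s:priors} and \ref{s:noncoll} construct the priors used in all the lower bounds, and the remaining sections prove the theorems. The letters $c$ and $K$ denote positive constants that may change from line to line. A dot denotes an almost-everywhere derivative in time.

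\section{Proof of Proposition \ref{prop:upper}}\label{s:upper}

Write either ratio as $A_1/A_0$, and put $\alpha=EA_0$. Suppose that $\alpha>0$ and
\begin{equation}\label{eq:ratio}
|EA_1-e^\psi\alpha|\lesssim r\alpha,\qquad \operatorname{var}(A_d)\lesssim r^2\alpha^2\quad(d=0,1).
\end{equation}
On the event $A_0\ge\alpha/2$ we have $|\widehat\psi-\psi|\lesssim|A_1-e^\psi A_0|/\alpha$. The complementary event has probability at most $2E|A_0-\alpha|/\alpha\lesssim r$, and the error never exceeds $2B$. Hence $E|\widehat\psi-\psi|\lesssim r$. It remains to verify \eqref{eq:ratio}, and we may assume that the relevant $\I_l$ is at least 1. Assumption \ref{a:b} gives $c\le G_{jd}(t)\le1$ and $1-G_{jd}(t)\lesssim t$.

For $\widehat\psi_1$, equation \eqref{eq:means} gives
\[
\alpha\asymp h\sum_jb_j\delta_j\ge h\I_1/\delta,\qquad |EA_1-e^\psi\alpha|\lesssim h^2\sum_jb_j\delta_j\lesssim h\alpha.
\]
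Assumptions \ref{a:ind} and \ref{a:u} imply $T(d)\ind Z\mid X$. Thus $N^d_{jk}(h)$, which is bounded by 2 in absolute value, is nonzero with probability at most $Kh$. It follows that $\operatorname{var}(A_d)\lesssim h\I_1/\delta^2\lesssim\alpha^2/(h\I_1)$. So \eqref{eq:ratio} holds with $r=h=\I_1^{-1/3}$.

For $\widehat\psi_2$, independence of distinct blocks gives
\[
E\int_0^1R^{1-d}_{jl}\,dN^d_{jk}=e^{\psi d}a_j^2\delta_j^2\int_0^1G_{j0}G_{j1}\lambda_j\,dt.
\]
Therefore $EA_1=e^\psi\alpha$ and
\[
\alpha\asymp\sum_j\frac{b_j(b_j-1)\delta_j^2}{1+b_j\delta^2}\gtrsim\I_2/\delta^2.
\]
Each integral $\int R^{1-d}_{jl}\,dN^d_{jk}$ is bounded by 4 in absolute value. By \eqref{eq:means}, its conditional mean given either block is bounded by $K|\delta_j|$. Two such integrals sharing exactly one block thus have covariance at most $K\delta_j^2$, and the sum over $k\ne l$ has variance at most $Kb_j(b_j-1)(1+b_j\delta_j^2)$. Since $1+b_j\delta_j^2\le(1+b_j\delta^2)\delta_j^2/\delta^2$, we obtain $\operatorname{var}(A_d)\lesssim\alpha/\delta^2\lesssim\alpha^2/\I_2$. So \eqref{eq:ratio} holds with $r=\I_2^{-1/2}$. \qed

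\section{Priors on a single stratum}\label{s:priors}

\subsection{Observed laws that belong to the model}

In all lower bounds we take $C(0)=C(1)=1$. We code $(D,Y,\Delta)$ as a point $o=(d,y)$ of $\Omega=\{0,1\}\times([0,1]\cup\{\dagger\})$, where $\dagger$ means survival past time 1. Densities in $y$ are taken with respect to Lebesgue measure plus a unit mass at $\dagger$. The symbol $\|\cdot\|$ denotes the $L_2$ norm on $\Omega^k$, which is at most $2^k\|\cdot\|_\infty$.

For an absolutely continuous function $S$ on $[0,1]$, put $f[S](y)=-\dot S(y)$ and $f[S](\dagger)=S(1)$. For a survival function $S$ and a hazard ratio $\vartheta$, define the \emph{contrast} $v(S,\vartheta)$ on $\Omega$ by
\[
v(S,\vartheta)(0,\cdot)=-f[S],\qquad v(S,\vartheta)(1,\cdot)=f[S^\vartheta].
\]
Every contrast integrates to zero. The next lemma is a construction of the kind used to show that IV inequalities are sharp \citep[e.g.][]{kitagawa2015}, adapted to Assumption \ref{a:ni}.

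\begin{lemma}\label{lem:real}
Let $p_0,p_1$ be probability densities on $\Omega$ with
\[
p_1-p_0=\delta_jv(S,\vartheta),\qquad p_z\le|v(S,\vartheta)|\quad(z=0,1),
\]
where $0<|\delta_j|<1$. For any $e_j\in(0,1)$ there is a stratum law with binary $U$ that satisfies Assumptions \ref{a:ind}--\ref{a:ni}, has baseline survival function $S$ and hazard ratio $\vartheta$, and has observed density $p_z$ given $Z=z$.
\end{lemma}

\begin{proof}
After exchanging the labels of $Z$ if necessary, assume $\delta_j>0$. Let $f_0=f[S]$ and $f_1=f[S^\vartheta]$, and put $g_d=p_{1-d}(d,\cdot)/(1-\delta_j)$. Since $p_{1-d}(d,\cdot)=p_d(d,\cdot)-\delta_jf_d$, we have $0\le g_d\le f_d$ and $\int g_0+\int g_1=1$.

Let $(U,T(d))$ have density $g_d$ on $U=d$ and $f_d-g_d$ on $U=1-d$. Both values of $d$ give the same law for $U$, so we can take $T(0)$ and $T(1)$ independent given $U$. Draw $Z$ independently with mean $e_j$. Given all these variables, let $D$ be Bernoulli with mean $(1-\delta_j)U+\delta_jZ$. The assumptions hold, and $T(d)$ has density $f_d$. Given $Z=z$, the observed density at $(d,\cdot)$ is $(1-\delta_j)g_d+\delta_jI(z=d)f_d=p_z(d,\cdot)$.
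\end{proof}

\subsection{The general construction}

Let $V$ and $V'$ be finitely valued random multiples of contrasts, with hazard ratios $\theta$ and $\theta'$ respectively. Put
\[
\Gamma_k=EV'^{\otimes k}-EV^{\otimes k},\qquad u=\Gamma_1,\qquad \bar V=EV,\qquad W=V-\bar V,\qquad W'=V'-\bar V.
\]
Let $q$ be a probability density on $\Omega$, and let $\zeta=(e,\beta,\sigma_1,\sigma_2,\gamma)$ be a bounded random vector. A random stratum has propensity $e$ and densities
\begin{equation}\label{eq:prior}
p_z=q+\delta(z-\tfrac12)\bar V+\delta\{(z+\beta)W_1+\sigma_1W_2+\sigma_2W_3+\gamma W_4\}.
\end{equation}
Here $\zeta,W_1,\ldots,W_4$ are mutually independent. The vector $\zeta$ has the same law under both priors, and the $W_l$ have the following laws:
\[
\begin{array}{c|cccc}
 & W_1&W_2&W_3&W_4\\\hline
\Pi & W&W&W'&0\\
\Pi'& W'&W'&W&u
\end{array}
\]
Each $p_z$ integrates to one, and $p_1-p_0=\delta(\bar V+W_1)$. This difference is distributed as $\delta V$ under $\Pi$ and as $\delta V'$ under $\Pi'$. The terms $W_2,W_3,W_4$ change only the confounding.

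Call the construction \emph{valid} if $V,V'$ are bounded by $K$, and every realization of \eqref{eq:prior} satisfies $c\le p_z\le K$ and the hypotheses of Lemma \ref{lem:real}. In that case $\Pi$ and $\Pi'$ are priors on stratum laws with hazard ratios $\theta$ and $\theta'$. We check validity in each application. Write $H^2=\int(\sqrt\ell-\sqrt{\ell'})^2$, where $\ell$ and $\ell'$ are the marginal densities of the stratum's data under the two priors. Note that $H^2\le\int(\ell'-\ell)^2/\ell$.

\subsection{Concealing the variation from three subjects}

\begin{lemma}\label{lem:hide}
There is a fixed, finitely supported law of $\zeta$, with $e$ uniform on $\{1/5,2/5,3/5,4/5\}$, such that the following hold for every valid construction in the observational design. For one subject, $\ell=\ell'$. For two or three subjects, at each value of the instruments, $\ell'-\ell$ is a sum of at most $K$ terms of the form $\delta u(o_i)$ times a bounded function of the other subjects' observations. Consequently $H^2\lesssim\delta^2\|u\|^2$.
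\end{lemma}

\begin{proof}
Let $\pi_r=e^r(1-e)^{3-r}$ for $r=0,\ldots,3$. These polynomials form a basis of the cubics, and $e$ takes four values. Hence the four numbers $E\{\pi_r\varphi(e)\}$ can be prescribed arbitrarily by choosing the function $\varphi$. Choose $\beta=\beta(e)$ so that
\[
E(\pi_1\beta)=0,\qquad E\{\pi_2(1+\beta)\}=0,
\]
and put $c_z=z+\beta$.

Consider an instrument pattern $(z_1,z_2,z_3)$ with sum $r$. We claim that $E(\pi_rc_{z_i}c_{z_k})$ is the same for all pairs $i\ne k$. This is clear for $r=0$ and $r=3$. For $r=1$ it follows from $c_0c_1-c_0^2=\beta$, and for $r=2$ from $c_1^2-c_0c_1=1+\beta$. The number $E(\pi_rc_{z_1}c_{z_2}c_{z_3})$ also depends only on $r$. We can therefore choose functions $\alpha_2(e)$ and $\alpha_3(e)$ such that, for every pattern and every pair,
\begin{equation}\label{eq:cancel}
E\{\pi_r(c_{z_i}c_{z_k}+\alpha_2)\}=0,\qquad E\{\pi_r(c_{z_1}c_{z_2}c_{z_3}+\alpha_3)\}=0.
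\end{equation}
Take $L$ so large that $L^2+\alpha_2>|\alpha_3|^{2/3}$ at all four values of $e$. Given $e$, let $\sigma_2=\pm L$ with equal probabilities. Let $\sigma_1=\pm(L^2+\alpha_2)^{1/2}$, with probabilities chosen so that $E(\sigma_1^3\mid e)=\alpha_3$. Then
\begin{equation}\label{eq:sigma}
E(\sigma_1^l-\sigma_2^l\mid e)=\alpha_l\qquad(l=2,3).
\end{equation}
Finally, $e$ and $1-e$ are linearly independent, so we can choose $\gamma(e)$ with
\[
E\{e^z(1-e)^{1-z}(c_z+\sigma_1-\sigma_2+\gamma)\}=0\qquad(z=0,1).
\]
For one subject, $\ell'-\ell$ at $Z=z$ is $\delta u$ times this expectation, so it vanishes.

For three subjects, the marginal density is $E\{\pi_r\prod_{i=1}^3p_{z_i}(o_i)\}$. Substitute \eqref{eq:prior} and expand. Terms containing no $W_l$ agree under the two priors. Since $EW=0$ and $EW'=u$, a term in which $W_4$ appears, or in which some $W_l$ appears exactly once, is either zero or of the stated form.

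In each remaining term a single $W_l$ with $l\le3$ appears, at a set $A$ of two or three subjects. Sum these terms over $l$ and take the difference between the priors. The result is a nonrandom function of the other observations, multiplied by
\[
\delta^{|A|}\,E\Big\{\pi_r\Big(\prod_{i\in A}c_{z_i}+\sigma_1^{|A|}-\sigma_2^{|A|}\Big)\Big\}\,\big(EW'^{\otimes|A|}-EW^{\otimes|A|}\big).
\]
This is zero by \eqref{eq:cancel} and \eqref{eq:sigma}. The case of two subjects follows by integrating out the third. The bound on $H^2$ follows because $\ell\ge c$.
\end{proof}

\subsection{A bound for larger strata}

\begin{lemma}\label{lem:mom}
Consider $m$ subjects under a valid construction, and put $x=m\delta^2$. If $x\le8$, then, conditionally on $\zeta$ and the instrument values,
\[
H^2\lesssim\sum_{k=1}^m\frac{(Kx)^k}{k!}\max_{l\le k}\|\Gamma_l\|^2.
\]
\end{lemma}

\begin{proof}
Let $\bar p_i$ be the mean of $p_{z_i}$ under $\Pi$, and write $p_{z_i}=\bar p_i+\delta\chi_i$ under both priors. Each $\chi_i$ is bounded and integrates to zero, and it has mean zero under $\Pi$. Jensen's inequality and the bound $\log(1+y)\ge y-Ky^2$ for $1+y\ge c$ give
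\[
\ell\ge\prod_i\bar p_i\cdot\exp\Big\{\sum_iE_\Pi\log(1+\delta\chi_i/\bar p_i)\Big\}\ge e^{-Kx}\prod_i\bar p_i.
\]
Next, summing over nonempty sets $A$ of subjects,
\[
\ell'-\ell=\sum_{A}\delta^{|A|}Q_A\prod_{i\notin A}\bar p_i,\qquad Q_A=E_{\Pi'}\bigotimes_{i\in A}\chi_i-E_\Pi\bigotimes_{i\in A}\chi_i.
\]
The function $Q_A$ integrates to zero in each argument. The summands are therefore orthogonal with respect to the weight $1/\prod_i\bar p_i$, and
\[
H^2\lesssim\sum_A(K\delta^2)^{|A|}\|Q_A\|^2.
\]

Each $\chi_i$ is a fixed bounded function plus a linear combination of the independent functions $\bar V+W_1$, $\bar V+W_2$, $\bar V+W_3$ and $W_4$. The fixed function and the coefficients are the same under both priors. If $|A|=k$, expansion gives at most $5^k$ terms, each a tensor product of moments of these functions. When we pass from $\Pi$ to $\Pi'$, a moment of order $l$ changes by $\pm\Gamma_l$ or by $u^{\otimes l}$. Changing one factor at a time gives $\|Q_A\|\le K^k\max_{l\le k}\|\Gamma_l\|$. There are at most $m^k/k!$ sets of size $k$, which completes the proof.
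\end{proof}

The vector $\zeta$ and the instruments have the same joint law under both priors and are independent of the $W_l$. By convexity of $H^2$, any such conditional bound also holds unconditionally.

\section{Contrasts with nearly equal moments}\label{s:noncoll}

Fix $0<|\psi|<B$ and put $\theta=e^\psi$. In this section constants may also depend on $\psi$. They do not depend on $\delta$, $\epsilon$, $h$ or $m$. Let $\eta$ and $\rho_0$ be small constants and $K_0\ge1$ a large one. For
\[
0<K_0\epsilon\le h\le1,
\]
put $\theta'=\theta+\epsilon$ and
\[
\rho(t)=\rho_0\min\{t,(ht)^{1/2}\},\qquad S_\xi(t)=e^{-t}\{1+\xi\rho(t)\},\qquad \xi\in\{-1,0,1\}.
\]
Write $v_\xi=v(S_\xi,\theta)$ and $v'_\xi=v(S_\xi,\theta')$. Both $\rho$ and $\dot\rho$ lie in $[0,\rho_0]$. For small $\rho_0$, the hazard of $S_\xi$ therefore lies in $[1/2,2]$, and
\begin{equation}\label{eq:close}
\|v_\xi-v_0\|_\infty\le K\rho_0,\qquad \|v'_\xi-v_\xi\|_\infty\le K\epsilon,
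\end{equation}
where $K$ depends only on $B$.

Let $s$ be uniform on seven distinct points of $[1,1+\eta]$. By invertibility of the Vandermonde matrix, there is a function $\phi$ with
\begin{equation}\label{eq:phi}
E\{s\phi(s)\}=E(s),\qquad E\{s^k\phi(s)\}=0\quad(k=2,\ldots,7).
\end{equation}
Put $\tau=2\epsilon/\{\theta(\theta-1)\rho_0^2h\}$. Define $V=sv_\xi$ and $V'=sv'_{\xi'}$, where
\[
P(\xi=1\mid s)=P(\xi=-1\mid s)=\tfrac14,\qquad P(\xi'=1\mid s)=P(\xi'=-1\mid s)=\tfrac14+\tfrac12\tau\phi(s),
\]
and the remaining probability is on zero. We take $K_0$ large enough that $|\tau\phi|\le1/4$ and $\theta'\le e^B$.

Use these $V,V'$ in \eqref{eq:prior} with $q=|v_0|/2$. Every $\zeta$ that we use is bounded by an absolute constant. By \eqref{eq:close}, $p_z$ is then uniformly within $K(\eta+\rho_0+\epsilon)$ of $|v_0|/2+\delta(z-\frac12)v_0$, with $K$ depending only on $B$. The latter function lies between $\kappa|v_0|/2$ and $(1-\kappa/2)|v_0|$, and $|v_0|$ is bounded away from zero. Hence, choosing first $\eta,\rho_0$ small and then $K_0$ large, the construction is valid for all $\delta\le1-\kappa$. Its strata have $\delta_j=\delta s\in[\delta,1)$, so both priors are supported on $\M_+(\delta)$.

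\begin{lemma}\label{lem:gamma}
We have $\|\Gamma_1\|\lesssim\epsilon h^{1/2}$ and $\|\Gamma_1\|_\infty\lesssim\epsilon$. Moreover, $\|\Gamma_k\|\lesssim\epsilon$ for $2\le k\le7$, and $\|\Gamma_k\|\le K^k\epsilon/h$ for all $k$.
\end{lemma}

\begin{proof}
Changing the hazard ratio and the law of $\xi$ in turn gives
\begin{equation}\label{eq:split}
\Gamma_k=E\big[s^k\{(v'_{\xi'})^{\otimes k}-v_{\xi'}^{\otimes k}\}\big]+\tau E\{s^k\phi(s)\}\big(\tfrac12v_1^{\otimes k}+\tfrac12v_{-1}^{\otimes k}-v_0^{\otimes k}\big).
\end{equation}
By \eqref{eq:close}, the first term is bounded by $K^k\epsilon$. The second is bounded by $K^k\epsilon/h$, and it vanishes for $2\le k\le7$ by \eqref{eq:phi}. This proves the last two claims.

Now let $k=1$. At $d=0$ both terms vanish, because $f[S_\xi]$ is affine in $\xi$ and does not involve the hazard ratio. For $d=1$, define
\[
\Phi_\vartheta(y)=\sum_{l\ge0}\binom{\vartheta}{2l}y^l=1+\tfrac12\vartheta(\vartheta-1)y+O(y^2).
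\]
This function is jointly smooth in $(\vartheta,y)$ for $|y|<1$, and $(S_1^\vartheta+S_{-1}^\vartheta)/2=e^{-\vartheta t}\Phi_\vartheta(\rho^2)$. By \eqref{eq:split}, $\Gamma_1(1,\cdot)=f[F_1+F_2]$, where
\begin{align*}
F_1&=E(s)(e^{-\theta't}-e^{-\theta t})+E\{sI(\xi'\ne0)\}\Big[e^{-\vartheta t}\{\Phi_\vartheta(\rho^2)-1\}\Big]_{\vartheta=\theta}^{\vartheta=\theta'},\\
F_2&=\tau E(s)e^{-\theta t}\{\Phi_\theta(\rho^2)-1\}.
\end{align*}
Write $O_1(a)$ for a function of $t$ that is bounded by $Ka$ together with its derivative. Since $\rho^2=\rho_0^2\min(t^2,ht)=O_1(h)$, both $\Phi_\vartheta(\rho^2)-1$ and its derivative in $\vartheta$ are $O_1(h)$. Using $\epsilon\le h$ and the definition of $\tau$, we obtain
\[
F_1=-\epsilon E(s)e^{-\theta t}\,t+O_1(\epsilon h),\qquad F_2=\epsilon E(s)e^{-\theta t}\min(t^2/h,t)+O_1(\epsilon h).
\]
The leading terms are $O_1(\epsilon)$ and cancel on $[h,1]$. So $|\Gamma_1(1,\cdot)|$ is at most $K\epsilon$ on $[0,h]$, and at most $K\epsilon h$ on $(h,1]\cup\{\dagger\}$. This proves the first two claims.
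\end{proof}

\begin{lemma}\label{lem:hell}
For these priors, any $m$ subjects and $x=m\delta^2$,
\begin{align}
H^2&\lesssim\epsilon^2(x+h^{-2}),\label{eq:crude}\\
H^2&\lesssim\epsilon^2\{xh+I(m\ge2)x^2+I(m\ge8)x^4/h^2\}.\label{eq:fine}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\zeta$ and the instruments. Each of $W_1,W_2,W_3$ is determined by an index $(s,\xi)$ and a hazard ratio. Introduce an intermediate prior that draws the indices as $\Pi$ does, but uses the hazard ratios and the value of $W_4$ from $\Pi'$. It has the same support as $\Pi'$. The index probabilities are bounded below and differ by at most $K|\tau|$, so its squared distance from $\Pi'$ is at most $K\epsilon^2/h^2$. Given the indices, its densities differ from those under $\Pi$ by at most $K\delta\epsilon$, by \eqref{eq:close} and Lemma \ref{lem:gamma}. As the densities are bounded below, the squared distance between the resulting laws of $m$ subjects is at most $Km\delta^2\epsilon^2$. The triangle inequality gives \eqref{eq:crude}.

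For $x\le8$, Lemmas \ref{lem:mom} and \ref{lem:gamma} give \eqref{eq:fine}. Its three terms bound the contributions of $k=1$, of $2\le k\le7$, and of $k\ge8$. For $x>8$ we have $m>8$, and \eqref{eq:fine} follows from \eqref{eq:crude}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{s:main}

The upper bound follows from Proposition \ref{prop:upper} by using whichever of $0$, $\widehat\psi_1$ and $\widehat\psi_2$ has the smallest bound.

For the lower bound take $\psi=B/2$, or any nonzero point of the prescribed interval. Draw the strata independently from the priors of Section \ref{s:noncoll}, with a common $\epsilon$ and with $\zeta$ chosen as follows.
\begin{itemize}
\item In the observational design, use the law in Lemma \ref{lem:hide} and put $m=m_j$.
\item With known propensities, take $\zeta=(e_j,0,0,0,0)$ and put $m=m_j=b_j$.
\item In the matched design, take $\zeta=(1/2,\beta,0,0,0)$, with $\beta=0$ if $m_{j1}\le m_{j0}$ and $\beta=-1$ otherwise. Subjects at the level $z=-\beta$ have a nonrandom density that is the same under both priors. They are independent of the others and can be ignored. This leaves $m=b_j$ subjects.
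\end{itemize}

We choose $h$ separately for each stratum. If $b_j=0$, then $H^2=0$ for any $h$. If $b_j=1$, take $h=K_0\epsilon$. Then $H^2\lesssim\delta^2\epsilon^3$, by Lemmas \ref{lem:hide} and \ref{lem:gamma} in the observational design and by \eqref{eq:fine} in the other two.

If $b_j\ge2$, then $x=m\delta^2$ lies between $b_j\delta^2$ and $3b_j\delta^2$. When $x\le1$, take $h=\max(K_0\epsilon,x)$, so that \eqref{eq:fine} gives $H^2\lesssim x\epsilon^3+x^2\epsilon^2$. When $x>1$, take $h=1$, so that \eqref{eq:crude} gives $H^2\lesssim x\epsilon^2$.

Squared Hellinger distance is subadditive over independent strata. For the whole data set it is therefore at most
\begin{equation}\label{eq:total}
K(\I_1\epsilon^3+\I_2\epsilon^2).
\end{equation}
Let $\epsilon=c\min\{1,\I_1^{-1/3},\I_2^{-1/2}\}$. Take $c$ so small that $K_0\epsilon\le1$, that $\psi'=\log\theta'$ lies in the prescribed interval, and that \eqref{eq:total} is at most $1/4$. The total variation distance between the two marginal laws is then at most $1/2$. For any estimator, $|\widehat\psi-\psi|+|\widehat\psi-\psi'|\ge|\psi'-\psi|$. Integrating against the minimum of the two marginal densities shows that one of the two Bayes risks is at least $|\psi'-\psi|/4\gtrsim\epsilon$. All laws used have binary $U$ and $C(0)=C(1)=1$. \qed

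\section{Proof of Theorem \ref{thm:iid}}\label{s:iid}

Put $\nu=n/J$.

\emph{Upper bound.} Given $X_1,\ldots,X_n$, the data follow the observational design. By Theorem \ref{thm:main}, there is an estimator with conditional risk at most $K\min\{1,F_1^{-1/3},F_2^{-1/2}\}$, where $F_l=\sum_jg_l(m_j)$ and
\[
g_1(m)=m\delta^2I(m\ge2),\qquad g_2(m)=\min(m\delta^2,m^2\delta^4)I(m\ge4).
\]
For either function, $g_l(m)/m$ is nondecreasing and $0\le g_l(m)-g_l(m-1)\le4g_l(m)/m\le4$. The Efron--Stein inequality states that $\operatorname{var}(F)\le\sum_iE(F-F^{(i)})^2$ when $F$ is a square-integrable function of independent variables and $F^{(i)}$ is any such function that omits the $i$th one \citep[Theorem 3.1]{boucheron2013}. Deleting one subject at a time gives
\[
\operatorname{var}(F_l)\le E\sum_{j:\,m_j\ge1}m_j\{g_l(m_j)-g_l(m_j-1)\}^2\le16EF_l.
\]

Strata with $P(X=j)\ge1/(2J)$ have total probability at least $1/2$. Writing $F_l$ as a sum over subjects, we find
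\[
EF_l\ge\frac n2E\Big\{\frac{g_l(1+M)}{1+M}\Big\},\qquad M\sim\text{Binomial}\{n-1,1/(2J)\}.
\]
We have $P(M\ge1)\gtrsim\min(1,\nu)$ and $P\{M\ge\max(3,\nu/4)\}\gtrsim\min(1,\nu^3)$. For the latter, use $P(M=3)\gtrsim\nu^3e^{-\nu}$ if $\nu\le12$. If $\nu>12$, use $EM\ge3\nu/8$ and the Paley--Zygmund inequality. Hence
\[
EF_1\gtrsim n\delta^2\min(1,\nu)=\I_1,\qquad EF_2\gtrsim n\delta^2\min(1,\nu^3)\min\{1,\max(1,\nu)\delta^2\}=\I_2.
\]
Chebyshev's inequality gives $P(F_l<EF_l/2)\lesssim1/\I_l$. Averaging the conditional risk proves the upper bound.

\emph{Lower bound.} Let $X$ be uniform. Use the priors of Section \ref{s:noncoll} independently in all strata, with $\psi=B/2$, a common $h$, and $\zeta$ from Lemma \ref{lem:hide}.

Replace $n$ by an independent Poisson sample size with mean $2n$. This size is at least $n$ with probability at least $1/2$, and Hellinger distance is nondecreasing in the sample size. So the original squared distance is at most twice that in the Poisson experiment. In the latter, the strata are independent and each has size $M\sim\text{Poisson}(2\nu)$. The original squared distance is thus at most $2J\,E(H_M^2)$, where $H_m^2$ refers to one stratum of size $m$.

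Lemmas \ref{lem:hide} and \ref{lem:gamma} give $H_0^2=H_1^2=0$ and $H_2^2,H_3^2\lesssim\delta^2\epsilon^2h$. For $m\ge4$ we use \eqref{eq:fine}. For $k=1,2,4$ the Poisson distribution satisfies
\begin{equation}\label{eq:pois}
E\{(M\delta^2)^kI(M\ge2k)\}\lesssim\delta^{2k}\min(\nu^k,\nu^{2k})=w^k.
\end{equation}
Therefore $E(H_M^2)\lesssim\epsilon^2(wh+w^2+w^4/h^2)$. If $w\le1$, take $h=\max(K_0\epsilon,w)$ to get $E(H_M^2)\lesssim w\epsilon^3+w^2\epsilon^2$. If $w>1$, then $w=\nu\delta^2$, and \eqref{eq:crude} with $h=1$ gives $E(H_M^2)\lesssim w\epsilon^2$. In both cases we obtain \eqref{eq:total}, and we conclude as in Section \ref{s:main}.

For fixed $\delta$, we have $\I_1\asymp\I_2\asymp n$ when $J\le n$. When $J\ge n$, we have $\I_1\asymp n^2/J$ and $\I_2\asymp n^4/J^3$. Comparing the terms gives the four regimes. \qed

\section{Proof of Theorem \ref{thm:sign}}

The upper bounds follow from Proposition \ref{prop:upper} and, for random samples, from the bounds on $F_2$ in Section \ref{s:iid}.

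Take any $\theta,\theta'\in[e^{-B},e^B]$ and put $\epsilon=|\theta'-\theta|$. Let $S_0(t)=e^{-t}$, $v_0=v(S_0,\theta)$ and $v_0'=v(S_0,\theta')$. Let $s=\pm1$ with equal probabilities, and put $V=sv_0$ and $V'=sv_0'$. Then $\bar V=u=0$ and $\|\Gamma_k\|\le K^k\epsilon$.

Let $q$ be proportional to $\min(|v_0|,|v_0'|)$. This minimum is bounded below and has mass 1 at $d=0$, so its total mass is at least $1+c$. Hence $c\le q\le\min(|v_0|,|v_0'|)-c$, with $c$ depending only on $B$. Choose $\zeta$ as in Section \ref{s:main}. For a small enough $\delta_0$ and all $\delta\le\delta_0$, the construction is valid and both priors are supported on $\M_\pm(\delta)$.

If $b_j\le1$, then $H^2=0$, by Lemma \ref{lem:hide} in the observational design and by Lemma \ref{lem:mom} in the other two. This proves (ii).

For larger strata, Lemma \ref{lem:mom} gives $H^2\lesssim x^2\epsilon^2$ when $x=m\delta^2\le1$. The three signs that determine $W_1,W_2,W_3$ have the same law under both priors. Given these signs, the densities differ by at most $K\delta\epsilon$, so $H^2\lesssim x\epsilon^2$ for all $x$. The total squared distance in each of the three designs is thus at most $K\I_2\epsilon^2$. For a random sample, the Poisson argument of Section \ref{s:iid} and \eqref{eq:pois} give the same bound, because
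\[
E(H_M^2)\lesssim\epsilon^2E\{\min(M\delta^2,M^2\delta^4)I(M\ge4)\}\lesssim\epsilon^2\min(w,w^2).
\]
Taking $\theta=1$ and $\theta'=1+c\min(1,\I_2^{-1/2})$ proves (i). \qed

\section{Proof of Theorem \ref{thm:coarse}}

Put $\theta=e^\psi$, $\theta'=e^{\psi'}$ and $\epsilon=\theta'-\theta$. For $\psi'$ close to $\psi$ with $|\psi'|>|\psi|$, the number $\epsilon$ has the same sign as $\theta'(\theta'-1)/2$. This is the derivative of $\Phi_{\theta'}$ at zero, and it is bounded away from zero. By the inverse function theorem, for small $|\epsilon|$ the equation
\[
\Phi_{\theta'}\{y(t)\}=e^{\epsilon t},\qquad t_0\le t\le1,
\]
has a smooth solution with $c|\epsilon|\le y\le K|\epsilon|$ and $|\dot y|\le K|\epsilon|$. Here constants may depend on $\psi$ and $t_0$. Set $\rho=y^{1/2}$ on $[t_0,1]$ and $\rho(t)=t\rho(t_0)/t_0$ on $[0,t_0]$. Both $\rho$ and $\dot\rho$ are bounded by $K|\epsilon|^{1/2}$.

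Let $S_\xi=e^{-t}(1+\xi\rho)$. Let $V=v(S_0,\theta)$ be nonrandom, and let $V'$ equal $v(S_1,\theta')$ or $v(S_{-1},\theta')$ with equal probabilities. Take $q=|V|/2$, and choose $\zeta$ as in Section \ref{s:main}. Both values of $V'$ converge uniformly to $V$ as $\epsilon\to0$. As in Section \ref{s:noncoll}, for small $|\epsilon|$ the construction is valid and supported on $\M_+(\delta)$, for every $\delta\le1-\kappa$.

We have $(S_1+S_{-1})/2=S_0$ on $[0,1]$, and
\[
\tfrac12(S_1^{\theta'}+S_{-1}^{\theta'})=e^{-\theta't}\Phi_{\theta'}(\rho^2)=S_0^\theta\qquad\text{on }[t_0,1].
\]
Thus $u$ vanishes outside $\{1\}\times[0,t_0]$ and integrates to zero over that set.

When $b_j\le1$, the difference $\ell'-\ell$ is a sum of terms $u(o_i)$ times a function of the other observations. This is Lemma \ref{lem:hide} in the observational design. In the other two designs at most one subject has a random density, and its mean changes by $\delta(z+\beta)u$. Every such term vanishes when the values of $Y_i$ in $[0,t_0]$ are merged. The recorded data therefore have the same law under both priors. \qed

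\end{document}
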